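# Depth Cannot Replace State in Narrow Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent and state space layers summarize the past in a state of fixed size, whereas attention keeps a cache that grows with the sequence. Known memory lower bounds weaken with depth, so they leave open whether a deep stack of small states can do the work of one large state. We answer this question for uniform approximation of causal maps with $n$ inputs and $m$ outputs per token. If the layers exchange at most $n+m-2$ channels, some layer needs a state of size linear in the sequence length. This holds at every depth and for arbitrary continuous layers, and a single softmax attention head is already a hard target. With $n+m$ channels, a state of one number suffices. At the remaining width $n+m-1$, no fixed cell built from standard operations is universal, which covers LSTM, GRU and Mamba. Like the effective-width argument of Yu and Erichson, the proofs track collisions, here among many queries that share one state.

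## 1 Introduction

State space models such as Mamba [10] process each token with a fixed amount of memory per layer. This limits their ability to copy and retrieve [3, 4, 13]. The usual proofs cut the sequence in two and count the information that crosses the cut, so they bound the product of depth and state size.

Depth can indeed act as memory [17]. Song et al. [20] proved that deep RNNs, LSTMs and GRUs of width $n+m+3$ are universal at every sequence length. Their construction needs spare channels, however, and a stack that replaces a layer inside an existing model may have none. This leaves a basic question:

> *Can enough layers with small states do the work of one layer with a large state?*

One motivation is an idea of Yu and Erichson [22]. They observe that the channels of a Mamba unit share one low-dimensional encoder. The dimension of that encoder, the *effective width*, forces collisions that no later computation can undo. We study collisions among copies of a layer that share one state. The answer depends on the width $w$, the number of channels passed between layers.

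- **Narrow stacks.** If $w\le n+m-2$, the state must grow linearly with the sequence length, whatever the depth.
- **The boundary.** If $w=n+m-1$, every fixed standard cell fails on long sequences.
- **Wide stacks.** If $w\ge n+m$, one number per layer is enough.

**Contributions.**

1. We determine the order of the state size needed for universality at unlimited depth, for every width other than $n+m-1$ (Theorems 1 and 4).
2. We separate one attention head from narrow recurrent stacks of every depth (Theorem 2).
3. We prove that gated and selective cells of any fixed size need width at least $n+m$ (Theorem 3).

Appendix A discusses related works and the origin of our tools.

## 2 Deep recurrent stacks

The input is a sequence $u_1,\dots,u_L\in X=[-1,1]^n$. A target is a continuous *causal* map, whose $k$th output lies in $\mathbb R^m$ and depends only on $u_1,\dots,u_k$. Errors are measured in the Euclidean norm, uniformly over inputs and positions.

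A network of width $w\ge\max(n,m)$, state size $s$ and depth $D$ sets $z^0_k=(u_k,0)\in\mathbb R^w$ and computes

$$
z^\ell_k=\varphi^\ell_k(h^\ell_{k-1},z^{\ell-1}_k)\in\mathbb R^w,\qquad h^\ell_k=f^\ell_k(h^\ell_{k-1},z^{\ell-1}_k)\in\mathbb R^s. \tag{1}
$$

The initial states $h^\ell_0$ are constants, and the output consists of the first $m$ coordinates of $z^D_k$. The maps $\varphi^\ell_k$ and $f^\ell_k$ are arbitrary continuous functions. They may contain gates, skip connections, encoders, decoders and MLPs of any size. Narrower layers are padded with zeros. The model includes LSTM, GRU, Mamba, linear attention and sliding-window attention.

Let $s^*(w,L)$ be the least $s$ for which these networks, with unrestricted depth, are dense in the continuous causal maps.

Our lower bounds concern only the last position. Put $N=n(L-1)$, write $q\in P=[-1,1]^N$ for the prefix, and write $x=u_L$ for the query. Then

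$$
z^0(q,x)=(x,0),\qquad z^\ell(q,x)=\varphi_\ell\big(\theta_\ell(q),z^{\ell-1}(q,x)\big), \tag{2}
$$

where $\theta_\ell(q)=h^\ell_{L-1}$. We use nothing about $\theta_\ell:P\to\mathbb R^s$ except continuity.

## 3 A narrow stack needs a state of linear size

For one layer with $s<N$, two prefixes have the same state, and this collision rules out universality. For a deep network, the states $\theta_1(q),\dots,\theta_D(q)$ can jointly determine $q$. The obstruction must therefore come from reading these states one at a time.

**Theorem 1.** *Depth does not reduce the state of a narrow network below linear size. More precisely, let $\max(n,m)\le w\le n+m-2$, and let $p$ be an odd prime with $(n+m)p\le n(L-1)$. There is a continuous causal target with values in the unit ball such that every network of width $w$ approximating it within $1/2$ has*

$$
s\ge(n+m-1-w)(p-1)-w-1 .
$$

*Consequently, as $L\to\infty$,*

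$$
(1-o(1))\,\frac{n+m-1-w}{n+m}\;nL\;\le\; s^*(w,L)\;\le\; n(L-1).
$$

When $n=m=w=d\ge2$, some layer must store about $(d-1)L/2$ numbers. The entire prefix has fewer than $dL$.

The proof feeds the network one prefix and $p$ different queries. The $p$ copies of a layer share their state, so their effective width is $s+wp$, rather than $(s+w)p$. A collision of all $p$ outputs imposes $w(p-1)$ equations, which leaves only $s+w$ dimensions. We record such collisions by a cohomology class. The dimension count shows that a fixed multiple of this class is unchanged by every layer with a small state. That multiple is zero at the input and nonzero at the target.

Polynomial evaluation gives a concrete example. Regard tokens in $\mathbb R^2$ as complex numbers, and let the last output be $\sum_{j<L}u_ju_L^{\,j-1}$. Horner's rule computes it with $w=4$ and $s=2$. With $w=2$, Proposition 1 in Appendix B shows that arbitrarily accurate approximation requires $s\ge p-4$ for every odd prime $p<L$.

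Theorem 1 concerns worst-case error on continuous tokens. It says nothing about a finite vocabulary. It also has no analogue for mean error, where ReLU RNNs of width $\max(n,m,2)$ are universal [16].

## 4 One attention head is already hard

Let $n=m=d\ge2$. Consider an attention head with fixed positional keys $a_1,\dots,a_{L-1}\in\mathbb R^d$:

$$
y_1=0,\qquad y_k=\frac{\sum_{j<k}e^{a_j\cdot u_k}\,u_j}{\sum_{j<k}e^{a_j\cdot u_k}}\quad(k\ge2).
$$

**Theorem 2.** *Narrow stacks with sublinear state cannot simulate this head. More precisely, let $p$ be an odd prime with $(d+1)p\le L-1$. For almost every choice of keys, there is an $\epsilon>0$ such that every network of width $d\le w\le2d-2$ approximating the head within $\epsilon$ has*

$$
s\ge(2d-1-w)(p-1)-w-1 .
$$

The tolerance depends on the head, but not on the depth or the layers of the approximating network. In particular, if $s=o(L)$, then for long sequences no number of layers drives the error to zero.

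## 5 Standard cells also fail at width $n+m-1$

At $w=n+m-1$, the dimension count above has no slack. We recover the obstruction when all layers have a fixed algebraic form.

A *standard cell* is a continuous map $\varphi:\mathbb R^s\times\mathbb R^w\to\mathbb R^w$ definable in an o-minimal expansion of the real field. This includes every continuous map built from finitely many arithmetic operations, maxima, roots, exponentials, logarithms and error functions [21]. A network *uses* the cell if $\varphi_\ell=\varphi$ for all $\ell$ in (2). Here $\theta_\ell$ holds the layer's weights as well as its state.

Finitely many cells can be merged into one by taking a linear combination and adding its coefficients to $\theta$. Affine encoders and decoders are therefore allowed. LSTMs, GRUs and real Mamba blocks of any fixed size are examples.

**Theorem 3.** *No standard cell is universal below width $n+m$. More precisely, let $n,m\ge1$, and fix a standard cell of width at most $n+m-1$. For every sufficiently large $L$, networks of arbitrary depth that use this cell are not dense in the continuous causal maps.*

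Together with [20], this places the length-independent minimum width of LSTMs and GRUs between $n+m$ and $n+m+3$.

## 6 A wide stack needs only one number

Spare channels let a network accumulate its output while keeping its input.

**Theorem 4.** *A state of one number is enough at width $n+m$. More precisely, $s^*(w,L)=1$ whenever $w\ge n+m$ and $L\ge2$. One standard cell with position-dependent weights attains this value.*

The construction is the register method of [11, 15]. We include it to show that the width in Theorem 3 is sharp, and that the head in Theorem 2 becomes easy at width $2d$.

## 7 Conclusion

Between widths $n+m-2$ and $n+m$, the state needed at unlimited depth drops from order $L$ to one. For fixed standard cells, the threshold is exactly $n+m$. We have not determined $s^*(n+m-1,L)$ for arbitrary continuous layers, nor the best constant in Theorem 1.

## A Related works

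**Memory of Sequence Models.** The lower bounds in [3, 4, 13] count the memory of the whole model. The recurrent lower bound in [19] assumes that depth is smaller than a parameter of the task. These results allow any width and use finite precision. Ours restricts the width and allows exact real arithmetic. We know of no earlier growing lower bound on the state per layer that is independent of depth.

**Minimum Width.** The closest work is [20]. Lower bounds beyond $\max(n,m)$ have been studied for feedforward networks [7, 11, 12, 14, 16]. The arguments in [12, 14, 16] approximate layers by injective maps, which gates and wide MLPs do not permit. For arbitrary activations, [6] gives the bound $\max(n,m)$.

**Effective Width.** Yu and Erichson [22] use collisions of a shared quadratic encoder to show that one Mamba layer with fixed sampling intervals is not universal. Our lower bounds also rest on collisions. They do not study state size at unlimited depth.

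**Topological Tools.** The cohomology of configuration spaces that we need is known [5, 8]. Arnold [2] used related classes to obstruct superpositions of algebraic functions. Lemma 3 is an instance of the Smith–Borel localization principle. Lemma 1 is a standard dimension count, close to the finite witness theorem [1]. Lemma 4 is an o-minimal version of the classical principle, due to Tougeron, that generic families of maps have finite fibers.

## B Proofs of the state lower bounds

### B.1 Interpolating targets

Call a continuous map $R:\mathbb R^n\to\mathbb R^{m\times N}$ *$p$-regular* if $q\mapsto(R(x_i)q)_{i\le p}$ is onto $(\mathbb R^m)^p$ whenever $x_1,\dots,x_p$ are distinct.

**Lemma 1.** *Let $N\ge(n+m)p$. For almost every $(a_j,b_j)_{j\le N}\in(\mathbb R^n\times\mathbb R^m)^N$, the matrix with columns $e^{a_j\cdot x}b_j$ is $p$-regular.*

*Proof.* Let $\Omega$ consist of the tuples $(x_i,c_i)_{i\le p}$ with distinct $x_i\in\mathbb R^n$, with $c_i\in\mathbb R^m$, and with $\sum|c_i|^2=1$. It is a manifold of dimension $(n+m)p-1<N$. Each tuple defines a nonzero analytic function

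$$
E(a,b)=\sum_i(c_i\cdot b)e^{a\cdot x_i}.
$$

Regularity fails exactly when one such function vanishes at every $(a_j,b_j)$.

At each zero of a nonzero analytic function, some derivative $\partial^\alpha E$, possibly of order zero, vanishes and has nonzero gradient. Fix multi-indices $\alpha_1,\dots,\alpha_N$, and impose this condition on $\partial^{\alpha_j}E$ at $(a_j,b_j)$ for each $j$. This defines a submanifold of codimension $N$ in $\Omega\times\mathbb R^{(n+m)N}$. Its projection to the second factor has measure zero. There are countably many choices of multi-indices. ∎

### B.2 The collision class

Let $p$ be an odd prime, and let $G=\mathbb Z/p$ permute $p$-tuples cyclically. We use Borel equivariant cohomology $H_G^*$ with coefficients in $\mathbb F_p$. For a free action, this is the cohomology of the quotient. All representations of $G$ preserve orientation.

Let $\omega\in H^2(BG)$ be the Euler class of the standard action on $\mathbb C$. Let $W_k$ be the space of $p$-tuples in $\mathbb R^k$ with sum zero. The representation $W_1$ is a sum of $(p-1)/2$ nontrivial complex characters. Its Euler class is therefore a nonzero multiple of $\omega^{(p-1)/2}$.

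We use the following result.

> **Fact** [5, 8]. For $n\ge2$, the class $\omega^{(n-1)(p-1)/2}$ is nonzero in the equivariant cohomology of the space of ordered $p$-tuples of distinct points in $\mathbb R^n$.

A nonzero class over a field is detected by a finite cycle. Hence there is a compact invariant polyhedron $C$ of such tuples on which the class remains nonzero. We may take all points to lie in the open ball of radius $1/2$, since it is homeomorphic to $\mathbb R^n$. For $n=1$, let $C$ be the orbit of one increasing tuple in that ball.

Fix a $p$-regular $R$, and put

$$
B=\{v\in W_m:\max_i|v_i|\le\rho\},\qquad T=C\times B,\qquad \partial T=C\times\partial B .
$$

For $(\mathbf x,v)\in T$, let $q(\mathbf x,v)$ be the least-norm solution of $R(x_i)q=v_i$, $i\le p$. This function is continuous and $G$-invariant. Choose $\rho>0$ so small that its values lie in $P$.

If $|v_i|=\rho$, the zero-sum condition gives some $v_k$ with $v_i\cdot v_k<0$. Thus

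$$
\max_{i,k}|v_i-v_k|>\rho\qquad\text{on }\partial T. \tag{3}
$$

Put $r=w(p-1)$. Let $\tau\in H^r_G(W_w,W_w\setminus0)$ be the Thom class, and let $\Pi:(\mathbb R^w)^p\to W_w$ subtract the mean. A continuous map $z:P\times X\to\mathbb R^w$ gives an equivariant map

$$
\hat z(\mathbf x,v)=\big(z(q(\mathbf x,v),x_i)\big)_{i\le p}.
$$

If $\Pi\hat z$ has no zero on $\partial T$, define the *collision class*

$$
c(z)=(\Pi\hat z)^*\tau\in H^r_G(T,\partial T).
$$

**Lemma 2.** *Let $\kappa=n+m-1-w\ge0$. Suppose that the output of (2) at $(q(\mathbf x,v),x_i)$ is within $\rho/2$ of $v_i$, for all $(\mathbf x,v)\in T$ and all $i$. Then every $c(z^\ell)$ is defined, and*

$$
c(z^0)=0,\qquad \omega^{\kappa(p-1)/2}\,c(z^D)\ne0 .
$$

*Proof.* If the $p$ entries of $\hat z^\ell$ coincide, so do the $p$ final outputs, because they share one prefix. By (3), this cannot happen on $\partial T$.

The queries are distinct, so $\Pi\hat z^0$ has no zero anywhere. Hence $c(z^0)=0$.

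Deform $\hat z^D$ linearly to $((v_i,0))_i$. The first $m$ coordinates of each entry stay within $\rho/2$ of $v_i$, so no $p$-fold collision occurs on $\partial T$. Thus $c(z^D)$ is the Thom class of $W_m$ times the Euler class of $W_{w-m}$. Under the Thom isomorphism, $\omega^{\kappa(p-1)/2}c(z^D)$ corresponds to a nonzero multiple of

$$
\omega^{(\kappa+w-m)(p-1)/2}=\omega^{(n-1)(p-1)/2}\in H^*_G(C).
$$

This is nonzero by the choice of $C$. ∎

### B.3 The effect of one layer

Fix a layer $\varphi=\varphi_\ell$. Its $p$ copies take their inputs in $M=\mathbb R^s\times(\mathbb R^w)^p$, where $G$ acts trivially on the shared factor $\mathbb R^s$. Define

$$
Y=\{(\vartheta,\zeta)\in M:\varphi(\vartheta,\zeta_1)=\dots=\varphi(\vartheta,\zeta_p)\},\qquad U=M\setminus Y .
$$

The equivariant maps

$$
\Psi_0(\vartheta,\zeta)=\Pi\zeta,\qquad \Psi_1(\vartheta,\zeta)=\Pi\big(\varphi(\vartheta,\zeta_i)\big)_i
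$$

are both nonzero on $U$. Put $\delta=\Psi_1^*\tau-\Psi_0^*\tau\in H^r_G(M,U)$.

Under the hypothesis of Lemma 2, the equivariant map $Z=(\theta_\ell\circ q,\hat z^{\ell-1})$ sends $(T,\partial T)$ into $(M,U)$. By construction,

$$
c(z^\ell)-c(z^{\ell-1})=Z^*\delta. \tag{4}
$$

**Lemma 3.** *If $2j\ge s+w+2$, then $\omega^j\delta=0$.*

*Proof.* The maps $\Psi_0,\Psi_1:M\to W_w$ are equivariantly homotopic, so $\delta$ maps to zero in $H^r_G(M)$. By exactness, $\delta$ is the coboundary of some $\beta\in H^{r-1}_G(U)$.

All fixed points of $M$ lie in $Y$. Since $p$ is prime, $G$ acts freely on the open set $U$. Hence $U/G$ is a manifold of dimension $s+wp=r+s+w$. The degree of $\omega^j\beta$ is $r-1+2j$, which exceeds this dimension. So $\omega^j\beta=0$, and its coboundary $\omega^j\delta$ vanishes. ∎

**Proposition 1.** *Let $R$ be $p$-regular and let $\kappa\ge1$. Every network satisfying the hypothesis of Lemma 2 has $s\ge\kappa(p-1)-w-1$. This applies, in particular, to every network approximating $R(x)q$ within $\rho/2$.*

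*Proof.* Otherwise $j=\kappa(p-1)/2$ satisfies $2j\ge s+w+2$. By (4) and Lemma 3, the class $\omega^jc(z^\ell)$ does not depend on $\ell$. This contradicts Lemma 2. ∎

The polynomial example in Section 3 is $p$-regular by Lagrange interpolation.

### B.4 Proof of Theorem 1

Take $R$ from Lemma 1. Let the last output of the target be the radial projection of $R(x)q/\rho$ onto the closed unit ball, and let all other outputs be zero. At the test points, the last output equals $v_i/\rho$.

Given an approximation within $1/2$, multiply its output by $\rho$ and apply Proposition 1. The asymptotic bound follows by taking the largest admissible prime and using the prime number theorem. For the upper bound, one layer stores the prefix and applies the target. ∎

### B.5 Proof of Theorem 2

Apply Lemma 1 with input dimension $d$, output dimension one and $L-1$ columns. For almost every choice of keys, the matrix $(e^{a_j\cdot x_i})_{i,j}$ has rank $p$ for all distinct $x_1,\dots,x_p$. Dividing each row by its sum preserves the rank.

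The last output of the head applies these weights separately to each of the $d$ value coordinates. It therefore equals $R(x)q$ for a $p$-regular $R$. Apply Proposition 1 with $\epsilon=\rho/2$. ∎

## C Proof of the boundary result

By padding, assume that $w=n+m-1$. Put $e=s+w$. We first reduce to cells whose fibers have bounded size.

**Lemma 4.** *For a standard cell $\varphi$, there is an integer $K$ with the following property. There are polynomial maps $g:\mathbb R^w\to\mathbb R^w$ of degree at most $e$, with arbitrarily small coefficients, such that every fiber of every map $\varphi(\vartheta,\cdot)+g$ has at most $K$ points.*

*Proof.* We use the fiber dimension formula and uniform finiteness for definable sets [9].

Let $\Gamma$ be the space of polynomial maps of degree at most $e$. Let $\Sigma$ consist of the tuples $(g,\vartheta,\zeta_0,\dots,\zeta_e)$ for which the $\zeta_i$ are distinct and the values $\varphi(\vartheta,\zeta_i)+g(\zeta_i)$ coincide. For fixed $(\vartheta,\zeta)$, interpolation shows that this imposes $we$ independent affine conditions on $g$. Hence $\dim\Sigma=\dim\Gamma+e$.

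For a dense set of $g$, the fiber $\Sigma_g$ therefore has dimension at most $e$. An infinite fiber of $\varphi(\vartheta,\cdot)+g$ would have positive dimension and would force $\dim\Sigma_g\ge e+1$. So all fibers are finite for these $g$. Uniform finiteness bounds their sizes independently of $g$, $\vartheta$ and the value. ∎

Fix an odd prime $p>K+2^{e+2}$. For all large $L$, Lemma 1 gives a $p$-regular $R$. Put $F(q,x)=R(x)q$, and construct $T$ as before. If $n=1$, we use rational coefficients from now on. Lemmas 2 and 3 remain valid, since then $\kappa=0$ and $w=m$.

Let $\eta>0$ be the least distance between two points of a tuple in $C$. Every pair from such a tuple lies in

$$
C_2=\{(x,x'):|x+x'|\le1,\ \eta\le|x'-x|\le1\}\subset X^2 .
$$

For $(x,x')\in C_2$, let $q^+(x,x',t)$ be the least-norm solution of $F(q,x')-F(q,x)=t$. Fix $0<\epsilon\le\rho/3$ so small that $q^+\in P$ whenever $|t|\le\epsilon$.

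Suppose, for a contradiction, that a network using $\varphi$ approximates $F$ with error less than $\epsilon/2$. Keep the functions $\theta_\ell$ in (2), and replace $\varphi$ by a perturbation from Lemma 4 small enough to preserve this error bound. We continue to call it $\varphi$. Since collisions persist through later layers,

$$
z^\ell(q,x)=z^\ell(q,x')\quad\Longrightarrow\quad|F(q,x)-F(q,x')|<\epsilon. \tag{5}
$$

Let $E=P\times C_2$, and let $E_{\rm far}\subset E$ be the set where $|F(q,x')-F(q,x)|\ge\epsilon$.

**Lemma 5.** *Let $z$ be one of the maps $z^\ell$. If $n=1$, assume that $c(z)=0$. Then some continuous, nowhere-zero map $\psi:E\to\mathbb R^w$ agrees on $E_{\rm far}$ with*

$$
\Delta(q,x,x')=z(q,x')-z(q,x).
$$

*Proof.* Let $A=S^{n-1}\times\{t\in\mathbb R^m:|t|\le\epsilon\}$, an oriented manifold of dimension $w$. Define

$$
\iota(\xi,t)=\big(q^+(-\xi/2,\xi/2,t),-\xi/2,\xi/2\big)\in E .
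$$

Define $\pi:E\to A$ by taking the direction of $x'-x$ and the radial projection of $F(q,x')-F(q,x)$ onto the closed $\epsilon$-ball.

On $E_{\rm far}$, the map $\iota\pi$ is homotopic to the identity within $E_{\rm far}$. Indeed, write $\pi(q,x,x')=(\xi,t)$. First move $q$ linearly to $q^+(x,x',t)$. Then move $(x,x')$ linearly to $(-\xi/2,\xi/2)$, keeping $q=q^+(x,x',t)$.

By Borsuk's homotopy extension theorem, it suffices to extend $\Delta\iota|_{\partial A}$ over $A$ without zeros. By Hopf's extension theorem, this is possible if

$$
\Delta\iota:(A,\partial A)\to(\mathbb R^w,\mathbb R^w\setminus0)
$$

has degree zero on each component. This map is odd under $(\xi,t)\mapsto(-\xi,-t)$, which fixes the prefix and swaps the queries.

If $n\ge2$, then $A$ is connected. The involution has degree $(-1)^{n+m}$, whereas negation on $\mathbb R^w$ has degree $(-1)^{n+m-1}$. Hence the degree of $\Delta\iota$ is zero.

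If $n=1$, then $T/G\cong B$. Up to sign, $c(z)$ is the degree of

$$
v\mapsto\big(\Delta(q(\mathbf x,v),x_1,x_i)\big)_{i\ge2}.
$$

Use the coordinates $t_i=v_i-v_1$. By (5), we may compute the degree on the product of the balls $|t_i|\le\epsilon$, which lies in $B$. The $i$th component is nonzero where $|t_i|=\epsilon$. Contracting the other variables in each component shows that the degree is a product of $p-1$ degrees. By the homotopy above, each factor is the degree of $\Delta\iota$ on the component $\xi=1$. That degree is therefore zero, and oddness handles $\xi=-1$. ∎

**Lemma 6.** *If $z=z^{\ell-1}$ admits a map $\psi$ as in Lemma 5, then $c(z^\ell)=c(z^{\ell-1})$.*

*Proof.* By (4), it suffices to show that $\langle Z^*\delta,\nu\rangle=0$ for every relative $r$-cycle $\nu$ of $(T/G,\partial T/G)$. We identify cycles on free quotients with their invariant lifts.

By (5) and compactness, there is a $\gamma>0$ with the following property:

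> $(*)$ If $\vartheta,\zeta,\zeta'$ lie within $\gamma$ of $\theta_\ell(q),z(q,x),z(q,x')$, respectively, and $\varphi(\vartheta,\zeta)=\varphi(\vartheta,\zeta')$, then $|F(q,x)-F(q,x')|<\epsilon$.

**Step 1: Expressing the pairing as a count of zeros.** Choose $j$ as in Lemma 3, and let $S$ be the unit sphere in $\mathbb C^j$, with its free $G$-action. Since $\omega^j\delta=0$, the Gysin sequence shows that $\delta$ is the integral along $S$ of a class

$$
\delta'\in H_G^{r+2j-1}(S\times M,S\times U).
$$

The oriented manifold $(S\times M)/G$ has dimension $r+2j-1+e$. Take a smooth triangulation whose lifted simplices have diameter less than $\gamma/2$. By Poincaré duality, $\delta'$ determines a locally finite $e$-cycle $Q$ in the union of the closed simplices that meet $(S\times Y)/G$. By $(*)$ and (3), $S\times Z(\partial T)$ avoids the lifts of these simplices.

Up to sign, $\langle Z^*\delta,\nu\rangle$ is thus the intersection number of $Q$ with the image of $(S\times\nu)/G$ under $\mathrm{id}\times Z$.

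Write $(\vartheta(b),\zeta(b))$ for the $M$-coordinate of a point $b$ in the lift of $Q$. The sphere coordinate of an intersection is determined by $b$. So the intersection number is, up to sign, the algebraic count on $(\nu\times Q)/G$ of the zeros of

$$
\Xi(\mathbf x,v,b)=\Big(\theta_\ell(q)-\vartheta(b),\ \big(z(q,x_i)-\zeta_i(b)\big)_{i\le p}\Big),\qquad q=q(\mathbf x,v).
$$

This count is invariant under equivariant homotopies whose zeros stay in a compact set disjoint from $\partial T\times Q$. We construct one that removes all zeros.

**Step 2: Choosing disjoint pairs.** Consider the lifted support of $Q$, including all faces. For each simplex $\sigma$, the projection of its star to $M$ lies within $\gamma$ of some point of $Y$. The $p$ vector entries of that point take at most $K$ distinct values.

By induction on dimension, assign to $\sigma$ an ordered pair $(i_\sigma,k_\sigma)$ of distinct indices at which those entries agree. Choose it disjoint from the pairs assigned to all proper faces of $\sigma$. The faces use fewer than $2^{e+2}$ indices, so more than $K$ remain and such a pair exists. Since $G$ acts freely on simplices, the choices can be made equivariantly. On the star of $\sigma$, we have

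$$
|\zeta_{i_\sigma}(b)-\zeta_{k_\sigma}(b)|\le2\gamma. \tag{6}
$$

Let $\beta_\sigma(b)$ be the barycentric coordinates in the barycentric subdivision, and put $\mu_\sigma=\min(1,(e+1)\beta_\sigma)$. At each $b$, the simplices with $\mu_\sigma(b)>0$ form a chain of at most $e+1$ faces. Their pairs are therefore disjoint, and at least one of them has $\mu_\sigma(b)=1$.

**Step 3: Removing the zeros.** Let $0\le\lambda\le1$. For each $\sigma$ with $\mu_\sigma(b)>0$, write $(i,k)=(i_\sigma,k_\sigma)$ and replace the $k$th vector component of $\Xi$ by

$$
(1-\lambda\mu_\sigma(b))\big(z(q,x_k)-\zeta_k(b)\big)+\lambda\mu_\sigma(b)\,\psi(q,x_i,x_k).
$$

This is a continuous equivariant homotopy. At $\lambda=1$, some component equals $\psi$ at every point, so there are no zeros.

Consider a zero at any time. We have $\vartheta(b)=\theta_\ell(q)$, and $\zeta_i(b)=z(q,x_i)$ for every unmodified index $i$. By $(*)$, the values $v_i$ at unmodified indices differ from one another by less than $\epsilon$.

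Every modified index $k$ has an unmodified partner $i$. Suppose that $|v_k-v_i|\ge\epsilon$. Then $\psi=z(q,x_k)-z(q,x_i)$, and the $k$th equation becomes

$$
z(q,x_k)-z(q,x_i)=(1-\lambda\mu_\sigma(b))\big(\zeta_k(b)-\zeta_i(b)\big).
$$

By (6), the two vectors on the left lie within $\gamma$ of their midpoint. Applying $(*)$ with $\zeta=\zeta'$ equal to this midpoint gives a contradiction.

All the $v_i$ therefore differ by less than $3\epsilon\le\rho$. By (3), the zero does not lie over $\partial T$. The unmodified equations and (6) also bound $(\vartheta(b),\zeta(b))$, so the zeros stay in a compact set. The count is zero. ∎

*Proof of Theorem 3.* Lemma 2 gives $c(z^0)=0$. Lemmas 5 and 6 then give $c(z^\ell)=0$ for every $\ell$, by induction. But Lemma 2 with $\kappa=0$ gives $c(z^D)\ne0$. Hence no network using the cell approximates $F$ with error less than $\epsilon/2$. ∎

## D Proof of the upper bound

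*Proof of Theorem 4.* ReLU networks with one hidden layer are uniformly dense in the continuous functions on a cube [18]. So the $k$th output of the target can be approximated by a finite sum of terms

$$
c\,\operatorname{ReLU}\Big(b+\sum_{j\le k}a_j\cdot u_j\Big),\qquad c\in\mathbb R^m .
$$

Keep the input in the first $n$ channels, and use the next $m$ channels as an accumulator. Assign one layer to each term at each position $k$. Its scalar state is the running sum $h_j=h_{j-1}+a_j\cdot u_j$, with $h_0=0$. At position $k$, it adds $c\operatorname{ReLU}(b+h_{k-1}+a_k\cdot u_k)$ to the accumulator. It leaves the other positions unchanged. A final affine layer moves the accumulator to the output channels.

These two layer types merge into one standard cell, whose size does not depend on $L$. Finally, $s=0$ is impossible for $L\ge2$, because the output could not depend on earlier tokens. ∎
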